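\documentclass[smallextended]{svjour3}
\smartqed
\usepackage{amsfonts,amssymb,amsmath,mathrsfs}

\newcommand{\R}{\mathbb R}
\newcommand{\Uball}{{\mathbb B}}
\newcommand{\Leb}{{\mathscr L}}
\newcommand{\Reg}{{\mathcal R}_n}
\newcommand{\Whit}{{\mathcal W}}
\newcommand{\inte}{{\rm int}\,}
\newcommand{\ball}[2]{{\rm B}(#1,#2)}
\newcommand{\dist}[2]{{\rm dist}\left(#1,#2\right)}
\newcommand{\cldis}[1]{|#1|^\downarrow}

\begin{document}

\title{A sharp Sard theorem for the strong metric subregularity of
metrically regular equations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A sharp Sard theorem for strong metric subregularity}
\institute{}
\maketitle

\begin{abstract}
This paper deals with square systems $f(x)=y$ in $\R^n$, where $f$ is
Lipschitz and metrically regular. Two questions are answered for every
$n\ge3$: for which right-hand sides strong metric subregularity can fail,
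and how many solutions there can be. A set of right-hand sides consists
of exceptional values of some such system if and only if it is Lebesgue
null. In particular, a typical right-hand side, in the sense of Baire, may
have a Cantor set of solutions. Quantitatively, a function with bounded
support is everywhere dominated by the number of solutions of some such
system in a ball if and only if it belongs to $L^p$ for some $p>1$. The
results are applied to the isolated calmness of solution mappings to
generalized equations.
\end{abstract}


\section{Introduction}

Metric regularity and strong metric subregularity describe two different
virtues of an equation $f(x)=y$. The former keeps the equation solvable,
at a Lipschitz rate, when $y$ is perturbed. The latter makes a given
solution locally unique and bounds the distance from it by the residual
(see \cite{CiDoKr18,DonRoc09}). In \cite{Uder16}, strong metric
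subregularity was characterized by the positivity of the steepest
displacement rate, and simple multifunctions were used to show that
neither property implies the other. For a Lipschitz system with as many
equations as unknowns, however, linear algebra suggests that stable
solvability should entail local uniqueness. This is true for directionally
differentiable mappings \cite{Fuse01} and for all mappings of the plane
\cite{BJLPS99,JLPS00}. In geometric functional analysis, where Lipschitz
metrically regular mappings are called Lipschitz quotients, its validity
in higher dimensions is a conjecture going back to \cite{BJLPS99} (see
\cite[Conjecture 2.28]{HutMal23}). The pathological solution set found in
\cite{Csor01} concerns an underdetermined system.

When a stability property cannot be guaranteed for all data, it is
customary to look for a theorem of Sard type. For semialgebraic problems,
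the data to be discarded form a set of lower dimension
\cite{DrIoLe16,Ioff07}. For an arbitrary Lipschitz square system, the area
formula says that the number of solutions in a ball is an integrable
function of $y$. Under metric regularity, it follows that strong metric
subregularity holds at every solution, except for a null set of right-hand
sides. This argument hardly uses metric regularity, and one may well
expect much more to be true.

The present paper determines exactly how much more is true when $n\ge3$.
As for the number of solutions, metric regularity improves integrability
to $p$-integrability for some $p>1$, and it yields no further upper bound.
As for the exceptional set, it yields nothing: every null set of
right-hand sides is exceptional for a suitable system. The failure of the
above conjecture, which would require just one exceptional value, is a
by-product.

The higher integrability is obtained by adapting an argument of Jones
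\cite{Jone88}. The converse rests on two constructions. The first
produces metrically regular mappings with many sheets. Its topological
antecedents are the open mappings of Wilson and Walsh \cite{Wals76,Wils73}
and the branched covers of Heinonen and Rickman \cite{HeiRic02}, while the
device of controlling constants through finitely many piecewise linear
models is borrowed from quasiconformal topology (see \cite{TukVai82}). The
second construction, a variational one, makes room for these sheets by
expanding a set of small measure. It is close to the work on Laczkovich's
problem, recently solved by G\'asp\'ar \cite{Gasp26}, and on the planar
Jacobian inequality \cite{FisKne19}.

The material is arranged as follows. Section \ref{sec:2} contains the
basic notions and the two characterizations. Their necessity parts are
proved in Section \ref{sec:3}. Mappings with many sheets are built in
Section \ref{sec:4} and used in Section \ref{sec:5} to prove the
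sufficiency parts. Section \ref{sec:6} deals with generalized equations,
and some comments close the paper.


\section{Exceptional values and the number of solutions}
\label{sec:2}

The maximum norm of $\R^n$ is denoted by $|\cdot|$, the Euclidean norm by
$\|\cdot\|$ and the Lebesgue measure by $\Leb$. Unless otherwise stated,
distances and similarities refer to $|\cdot|$. Thus the closed ball
$\ball{x}{r}$ is a cube, and $\Uball=[-1,1]^n$. A cube $Q$ has centre
$z_Q$ and side $\ell_Q$, and $tQ$ is the concentric cube with side
$t\ell_Q$.

\begin{definition}
(i) A mapping $f:\R^n\longrightarrow\R^n$ is (globally) {\it metrically
regular} with constant $\kappa$ if
$$
  \dist{x}{f^{-1}(y)}\le\kappa|f(x)-y|,\quad\forall x,y\in\R^n.
$$
The class of $L$-Lipschitz mappings that are metrically regular with
constant $L$ is denoted by $\Reg(L)$, and $\Reg=\bigcup_L\Reg(L)$.

(ii) The mapping $f$ is {\it strongly metrically subregular} at $\bar x$
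if $|x-\bar x|\le\kappa|f(x)-f(\bar x)|$ for some $\kappa$ and all $x$
near $\bar x$. Equivalently \cite{Uder16}, its {\it steepest displacement
rate}
$$
  \cldis{f}(\bar x)=\liminf_{x\to\bar x}\frac{|f(x)-f(\bar x)|}{|x-\bar x|}
$$
is positive.

(iii) A point $y$ is an {\it exceptional value} of $f$ if $\cldis{f}(x)=0$
for some $x\in f^{-1}(y)$. The number of points of $f^{-1}(y)\cap B$ is
denoted by $\nu_f(y;B)$.
\end{definition}

\begin{remark}\label{rem:isol}
Let $f\in\Reg(L)$. If $\bar x$ is isolated in $f^{-1}(f(\bar x))$, metric
regularity gives $\cldis{f}(\bar x)\ge1/L$. Otherwise
$\cldis{f}(\bar x)=0$. Hence $y$ is exceptional exactly when
$\nu_f(y;B)=+\infty$ for some ball $B$.
\end{remark}

The main results read as follows.

\begin{theorem}\label{thm:null}
Let $n\ge3$ and $Y\subseteq\R^n$. There exists $f\in\Reg$ having every
point of $Y$ as an exceptional value if and only if $\Leb(Y)=0$. In that
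case one can take $f\in\Reg(L)$, with $L$ depending only on $n$, so that
$f^{-1}(y)$ contains a Cantor set for every $y\in Y$.
\end{theorem}

\begin{theorem}\label{thm:count}
Let $n\ge3$ and let $w:\R^n\longrightarrow[0,+\infty]$ be measurable, with
bounded support. The following assertions are equivalent:

\noindent (i) there exist $f\in\Reg$ and a ball $B$ such that
$\nu_f(y;B)\ge w(y)$ for every $y\in\R^n$;

\noindent (ii) $w\in L^p(\R^n)$ for some $p>1$.
\end{theorem}

Neither theorem holds for $n\le2$, where mappings in $\Reg$ have no
exceptional values (for $n=2$, see \cite[Proposition 4.3]{BJLPS99}). The
Lipschitz property alone does not give the implication
(i)$\Rightarrow$(ii), as shown next.

\begin{example}
Let $\zeta:\R\longrightarrow\R$ be $1$-Lipschitz and, within a bounded
part of its domain, let it run $2^k$ times over an interval $I_k$ of
length $2^{-k}k^{-2}$, for each $k\ge1$, the intervals being consecutive.
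For $f(x)=(\zeta(x_1),x_2,\dots,x_n)$ and a large ball $B$, one has
$\int\nu_f(y;B)^p\,dy\ge\sum_k2^{k(p-1)}k^{-2}=+\infty$ for every $p>1$.
\end{example}

Three elementary facts will be used repeatedly.

\begin{lemma}\label{lem:elem}
(i) Let $f$ be continuous. If for each $x$ there are arbitrarily small
$r>0$ with $f(\ball{x}{\kappa r})\supseteq\ball{f(x)}{r}$, then $f$ is
metrically regular with constant $\kappa$.

\noindent (ii) The class $\Reg(L)$ is closed under locally uniform
convergence.

\noindent (iii) If an $L$-Lipschitz mapping on $\R^n$ is changed on
pairwise disjoint open sets, and the result is $L$-Lipschitz on the
closure of each of them, then the result is $L$-Lipschitz.
\end{lemma}

\begin{proof}
(i) Given $x,y$ and $\kappa'>\kappa$, let $u$ minimize
$|u-x|+\kappa'|f(u)-y|$. If $f(u)\ne y$, the hypothesis at $u$ allows one
to decrease this quantity. So $f(u)=y$ and $|u-x|\le\kappa'|f(x)-y|$.
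Assertion (ii) follows from the compactness of balls. For (iii), split a
segment at the points where it leaves the open sets containing its ends.
\hfill$\square$
\end{proof}


\section{Higher integrability of the number of solutions}
\label{sec:3}

\begin{theorem}\label{thm:gehring}
For every $n\ge1$ and $L$ there exists $p>1$ such that
$\nu_f(\cdot\,;B)\in L^p(\R^n)$ for every $f\in\Reg(L)$ and every ball $B$.
\end{theorem}

\begin{proof}
It suffices to treat a dyadic cube $B$. Put $\epsilon=1/(20L)$. Call a
dyadic cube $Q$ {\it bad} if no affine mapping is within $\epsilon\ell_Q$
of $f$ on $3Q$. By the quantitative differentiation theorem for Lipschitz
mappings (\cite{Dorr85}; see also \cite{DavSem93,Jone88}), there is
$C=C(n,L)$ such that the bad cubes contained in any dyadic cube $R$ have
total measure at most $C\Leb(R)$. Let $b(x)$ be the number of bad subcubes
of $B$ containing $x$. The John--Nirenberg stopping time argument gives
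$\gamma=\gamma(n,L)>0$ and $C'$ such that
\begin{equation}\label{eq:JN}
  \Leb(\{b>k\})\le C'e^{-\gamma k},\quad k=0,1,\dots
\end{equation}

Suppose that $Q$ is not bad, and let $\Lambda$ be the linear part of an
approximating affine mapping. Since
$f(2Q)\supseteq\ball{f(z_Q)}{\ell_Q/L}$, one has
$L^{-1}\Uball\subseteq\Lambda\Uball+2\epsilon\Uball$. By convexity
$\Lambda\Uball\supseteq(2L)^{-1}\Uball$ and, $\Lambda$ being square,
$|v|\le2L|\Lambda v|$ for all $v$. Therefore two points of $3Q$ with the
same image are at distance at most $4L\epsilon\ell_Q=\ell_Q/5$.

Say that an integer $j$ is a {\it scale} of a point $x$ in a set $F$ if
$2^{j-1}<|x-x'|\le2^j$ for some $x'\in F$. By the above, $x$ has at most
$b(x)$ scales in $f^{-1}(f(x))\cap B$. Moreover, a finite set in which
every point has at most $k$ scales has at most $5^{nk}$ elements. Indeed,
if its diameter $d$ is positive, split it into at most $5^n$ parts of
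diameter at most $d/5$. Every point is at distance at least $d/2$ from
some other point, so it has at most $k-1$ scales in its own part, and
induction applies.

It follows that $\nu_f(y;B)\le5^{nk}+\nu_f(y;\{b>k\})$. By the area
formula, the last term has integral at most $L^n\Leb(\{b>k\})$. So
(\ref{eq:JN}) yields
$$
  \Leb(\{y:\ \nu_f(y;B)>2\cdot5^{nk}\})\le C'L^n5^{-nk}e^{-\gamma k}.
$$
As $f(B)$ is bounded, any $p\in(1,1+\gamma/(n\log5))$ will do.
\hfill$\square$
\end{proof}

In view of Remark \ref{rem:isol}, this proves the necessity in Theorems
\ref{thm:null} and \ref{thm:count}.


\section{Metrically regular mappings with many sheets}
\label{sec:4}

In this section and in the next one, $n\ge3$ and $A=400n$. Given an open
set $E\ne\R^n$, put $d=\dist{\cdot}{\R^n\setminus E}$ and let $\Whit(E)$
be the family of the maximal closed dyadic cubes $Q$ on which
$d\ge A\ell_Q$. These {\it Whitney cubes} tile $E$, and
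\begin{equation}\label{eq:whit}
  A\ell_Q\le d(x)\le(2A+2)\ell_Q,\quad\forall x\in Q.
\end{equation}
The aim of the section is the following result, where PL stands for
piecewise linear.

\begin{theorem}\label{thm:sheets}
For every integer $M\ge1$ there is $L=L(n,M)$ with the following property.
For each open $E\ne\R^n$ there exists $G\in\Reg(L)$, equal to the identity
outside $E$, such that the interior of each $Q\in\Whit(E)$ contains $M$
disjoint PL balls, which $G$ maps onto $4Q$ by PL homeomorphisms. After
$Q$ is rescaled to the unit cube, these homeomorphisms belong to a finite
list depending only on $n$ and $M$.
\end{theorem}

New sheets are easy to create, but they are bounded by folds, where
openness is lost. The remedy is to place along each fold small copies of a
model mapping, whose image extends beyond the fold. This restores openness
at one scale. The model is then shown to admit a modification in which its
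own piece of fold, and all newly created folds, carry smaller copies of
the same model. Iteration gives openness at every scale.

\subsection{Piecewise linear preliminaries}

Standard PL topology will be used, as in \cite{RouSan72}. In particular,
since $n\ge3$, polygonal paths in general position are disjoint arcs. The
{\it disc theorem} states that two PL embeddings of a finite disjoint union
of $n$-balls into a connected open set $U\subseteq\R^n$, which have the
same orientation on each ball, differ by a compactly supported PL
homeomorphism of $U$.

A point is {\it regular} for a PL mapping if the mapping is an orientation
preserving local homeomorphism there. To {\it cross-glue} two copies of a
region along an $(n-1)$-disc means to cut both along the disc and to join
each side of one cut to the opposite side of the other. The result projects
onto the region as a double cover. This is branched over the {\it rim} of
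the disc, that is, the part of its relative boundary interior to the region.

Constants will be controlled by the following device. Consider PL objects
(paths, polyhedra, mappings between compact polyhedra) distributed among
Whitney cubes. They are of {\it finite type} if, finitely many objects
apart,

\noindent (a) each $Q$ carries boundedly many objects, which lie (on the
source side) in $\{x:\ |x-z_Q|\le C\ell_Q,\ d(x)\ge\ell_Q/C\}$, with $C$
fixed;

\noindent (b) only finitely many different objects remain after source and
target are rescaled so that $Q$ becomes the unit cube.

\noindent Each choice made below consists in selecting one object for each
member of a collection of finite type. The conditions imposed are scale
invariant, involve only objects of neighbouring cubes, and can be met
whatever admissible selections were made before. {\it Such choices can be,
and always will be, made of finite type.} Indeed, colour the cubes with
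finitely many colours, so that interacting cubes have different colours.
Treat one colour at a time, making the same selection in situations that
agree after rescaling. By induction, only finitely many situations arise.
Accordingly, ``small'' will mean smaller than a suitable fixed fraction of
the local $\ell_Q$. The local configurations in $\Whit(E)$ come from a
finite list independent of $E$, so the same is true of the objects chosen.

\begin{lemma}\label{lem:cover}
Let $Q\in\Whit(E)$, let $K$ be a cube of radius at least $2\ell_Q$, and let
$y\in\partial K\cap20Q$. Then there is $Q'\in\Whit(E)$, meeting
$\ball{y}{2\ell_Q}$, with $z_{Q'}\in\inte K$ and $y\in\inte20Q'$.
\end{lemma}

\begin{proof}
Take $y'$ with $y\in\ball{y'}{2\ell_Q}\subseteq K$, and $Q'\ni y'$. By
(\ref{eq:whit}), $\ell_Q/2\le\ell_{Q'}\le2\ell_Q$. Hence
$|z_{Q'}-y'|\le\ell_Q$ and $|z_{Q'}-y|\le3\ell_Q<10\ell_{Q'}$.
\hfill$\square$
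\end{proof}

\subsection{A model mapping}

Write points as $(x',t)\in\R^{n-1}\times\R$ and define
\begin{align*}
 S&=[-20,20]^{n-1}\times\{0\}, &
 T&=\{0\le t\le1,\ |x'|\le20-2t\},\\
 \Pi&=[-5,5]^{n-1}\times[1,5], &
 C_r&=\ball{(0,-20)}{20+r},\\
 \rho_\pm&=\{\pm2\}\times[-2,2]^{n-2}\times[2,5], &
 J_\pm&=\{y\in C_4:\ \dist{y}{\rho_\pm}\ge1\}.
\end{align*}
The sets $S$, $T$, $\Pi$ and $\rho_\pm$ are called the {\it base}, the
{\it tent}, the {\it column} and the {\it ribbons}. Put $D=T\cup\Pi$. The
top of $C_r$ is at height $r$. Each $J_\pm$ is a cube with a notch, and
$\inte J_+\cup\inte J_-=\inte C_4$.

Cross-glue one copy of $C_5$ to $D$ along $\rho_+$, and another one along
$\rho_-$. Call the result $\widetilde D$. A ribbon meets the boundaries of
$\Pi$ and $C_5$ exactly in its top edge, so each operation amounts to
gluing two balls along a boundary disc. Hence there is a PL homeomorphism
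of $D$ onto $\widetilde D$ which is the identity on $T$. Composing it with
the projection gives a PL surjection
$$
   \omega:D\longrightarrow C_5
$$
with positive Jacobian, equal to the identity on $T$. Let
$H_\pm\subseteq\inte\Pi$ correspond to the set $J_\pm$ in the copy of $C_5$
glued along $\rho_\pm$. These are disjoint balls. By the disc theorem, it
can be assumed that $\omega$ is a homothety near each of them.

\begin{definition}
A {\it patch} of a mapping $f$ is a pair $(\phi,\chi)$, where $\phi$ is a
PL embedding of $D$ and $\chi$ is a similarity, both orientation
preserving, such that $f\circ\phi=\chi\circ\omega$. The set $\phi(D)$ is
also called a patch, with base $\phi(S)$, tent $\phi(T)$ and column
$\phi(\Pi)$. Its {\it size} is the ratio of $\chi$.
\end{definition}

\subsection{Creating sheets}

Let $g$ be a PL mapping, and let cubes $K_i$ and regular points $x_i$ with
$g(x_i)\in\inte K_i$ be given. A {\it link} between $i$ and $j$ is a
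polygonal path of regular points from $x_i$ to $x_j$, whose image is
contained in $\inte K_i$ or is contained in $\inte K_j$. Two situations
will be considered. In both, the data are of finite type and

\smallskip
\noindent (C) each point of $\partial K_i$ is interior to some $K_j$, with
$j$ linked to $i$.
\smallskip

{\it Situation I.} Here $g$ is the identity, the indices are the cubes
$Q\in\Whit(E)$, $K_Q=20Q$ and $x_Q=z_Q$. Lemma \ref{lem:cover} gives (C),
with segments as links.

{\it Situation II.} Here $g=\omega$. Let $o_\pm=(\pm2,0,\dots,0,1)$ be the
centre of the bottom of the notch, and put
$$
  O_\pm=\{y\in\partial J_\pm:\ |y-o_\pm|<1/20\},\qquad
  \Gamma_\pm=\partial J_\pm\setminus O_\pm.
$$
Let $\Gamma\subseteq\partial H_+\cup\partial H_-$ be the set corresponding
to $\Gamma_+$ and $\Gamma_-$. The new sheets will accumulate on $\Gamma$,
while the windows $O_\pm$ let links out of $H_\pm$. Observe that the regular
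points of $\inte D\setminus\Gamma$ lying over $\inte C_3$ form a connected
set $U$, since one can pass through the windows and cross the ribbons at
height $5/2$.

There is an index $0$, with $K_0=C_3$ and $x_0\in U\cap\inte H_+$. It can be
linked to any $i$ with $x_i\in U$. A path in $U$ from $\inte T$ to $x_0$ is
also fixed and counted among the links. The other indices are, for each
sign (omitted from the notation), the cubes
$Q\in\Whit(\R^n\setminus\Gamma_\pm)$ contained in $J$. The point
$x_Q\in H$ is the one over $z_Q$, and finite type is understood by
identifying $H$ with $J$.

If $20Q\subseteq\inte J$, put $K_Q=20Q$. Otherwise $20Q$ contains a point
$y\in O$. In that case call $Q$ {\it special} and put
$K_Q=\ball{z_Q}{10A\ell_Q}$. Since
$d(y)=1/20-|y-o|\ge(A-10)\ell_Q$, one has
$K_Q\subseteq\ball{o}{1}\subseteq\inte C_3$. Thus all $K_i$ lie in $C_4$.

For nonspecial cubes, Lemma \ref{lem:cover} gives (C), with segments in
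$\inte J$ as links. For $K_0$, the same lemma and compactness give (C) with
finitely many links. If $Q$ is special and $3A\ell_Q<1/20$, take the point
$y'\in[y,o]$ with $d(y')=3A\ell_Q$. It lies in a special cube $Q'$, with
$\ell_{Q'}=2\ell_Q$ and $|z_Q-z_{Q'}|<3A\ell_Q$. So
$K_Q\subseteq\inte K_{Q'}$, and the segment
$[z_Q,z_{Q'}]\subseteq\inte J$ is a link. The finitely many remaining
special cubes are linked to $0$.

\begin{proposition}\label{pro:surgery}
In both situations, let $N$ be large enough. To each $i$ one can associate
$N$ indices $\alpha$, cubes $K_\alpha$ with
$\frac12K_i\subseteq K_\alpha\subseteq K_i$, and disjoint small cubes
$E_\alpha$ near $x_i$, so that the following holds. For every large $k$
there are a mapping $f$ and patches $(\phi_c,\chi_c)$ of $f$, of finite
type, such that:

\noindent (i) $f$ results from $g$ by PL changes within thin neighbourhoods
of the links and, in Situation II, a compact subset of $\inte T$. The
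patches lie in the union of these neighbourhoods and $T$. The new values,
and the sets $\chi_c(C_5)$, lie in $\bigcup_iK_i$.

\noindent (ii) The Jacobian of $f$ is positive, except on PL balls
$Z_\alpha\subseteq\inte E_\alpha$. These are mapped homeomorphically onto
$K_\alpha$, with negative Jacobian.

\noindent (iii) Distinct patches meet only in their bases. The patches are
divided into groups of $O(k^{n-1})$ members. For each $\alpha$, the bases of
one group tile $\partial Z_\alpha$; its tents lie in $\inte E_\alpha$ and
its sizes are $O(\ell_{K_\alpha}/k)$. In Situation II, the bases of one
further group tile $S$; its sizes are $O(1/k)$, and $\phi_c=\chi_c$ on $T$.
\end{proposition}

\begin{proof}
{\it Step 1: faces.} By general position, assume that neighbouring points
$g(x_i)$ are distinct and lie neither on $S$ nor on the boundaries of
neighbouring cubes $K_j$. Assume also that links meet the points $x_i$ only
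at their ends.

Cut the facets of $K_i$ into equal $(n-1)$-cubes, called {\it faces}. Write
each as $\chi(S)$, where $\chi$ is an orientation preserving similarity with
$\chi(T)\subseteq K_i$. In Situation II cut $S$ likewise, with
$\chi(T)\subseteq T$. By the shape of $T$, the tents $\chi(T)$ in one cube
meet only in their bases. If the faces are small, no tent of $K_i$ contains
$g(x_i)$. Moreover, (C) and compactness provide each face of $K_i$ with a
{\it guardian} $j$, linked to $i$, such that
\begin{equation}\label{eq:guard}
 \chi(C_5)\subseteq\inte K_j,\quad\hbox{and $\chi(C_5)$ misses $g(x_j)$
 and all tents of $K_j$.}
\end{equation}
The faces of $S$ have guardian $0$.

Now replace each $K_i$ by $N$ concentric {\it copies} $K_\alpha$, with
distinct radii slightly smaller than that of $K_i$. Replace $x_i$ by $N$
distinct nearby points $x_\alpha$. Faces and guardians pass to the copies by
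homothety. If the perturbations are small, the preceding properties hold
for all copies.

{\it Step 2: sheets.} Let the {\it slit} $\Delta_\alpha$ be a very small
flat $(n-1)$-cube having $g(x_\alpha)$ on its rim. Glue two copies of
$K_\alpha$ along their boundaries, and orient the resulting sphere so that
its projection onto $K_\alpha$ is positive on one copy and negative on the
other. Cross-glue the positive copy, along $\Delta_\alpha$, to a
neighbourhood of $x_\alpha$ in the source. This is a connected sum with a
sphere. So the new source can be identified with the old one by a PL
homeomorphism which is the identity outside a small cube $E_\alpha$ about
$x_\alpha$.

One obtains a mapping satisfying (ii), with $Z_\alpha$ the negative copy.
The positive copy will be called {\it sheet $\alpha$}, and the original
source the {\it ground}. The tents of $K_\alpha$ are regarded as lying in
sheet $\alpha$, and those of $S$ in the ground.

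{\it Step 3: trunks.} A {\it twin path} is a polygonal path in the target
together with two lifts, which end at the same point over a rim and are
regular and distinct at all earlier times. Let $\chi(S)$ be a face of
$K_\alpha$, let $\beta$ be a copy of its guardian, and let $q$ be a point
near $\chi(0,1/2)$. There is a twin path from $q$ whose lifts start in
sheets $\alpha$ and $\beta$. Indeed, suppose that the link has its image in
$\inte K_\beta$, the other case being symmetric. Go from $q$ to
$\Delta_\alpha$ inside the convex set $\inte K_\alpha\cap\inte K_\beta$,
avoiding $\Delta_\beta$. Cross $\Delta_\alpha$ once, so that the first lift
passes to the ground. Then let this lift follow the link, going round the
slits, up to the rim of $\Delta_\beta$. The second lift stays in sheet
$\beta$ and ends at the same point. For a face of $S$ the first lift starts
in the ground, and follows the path from $\inte T$ to $x_0$.

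Fix one such path, called a {\it trunk}, for each face and each $\beta$. A
trunk visits at most two sheets. By general position, the trunks visiting
copies of the same $K_j$ are pairwise disjoint arcs in the target. Nothing
so far depends on $k$.

{\it Step 4: boxes.} Divide each face into $k^{n-1}$ equal {\it cells}
$c=\chi_c(S)$, where $\chi_c$ is $\chi$ composed with a homothety of ratio
$1/k$. For large $k$, the set $\chi_c(D)$ lies in the tent $\chi(T)$, and
the {\it box} $B_c=\chi_c(C_5)$ lies in $\chi(C_5)$.

Fix $j$ and consider the finitely many boxes whose faces have guardian $j$.
Their diameters are comparable, with constants independent of $N$ and $k$.
Let $r$ be the largest one. The $N$ copies of a face of Step 1 are disjoint,
so for large $k$ at most one of them comes within $300r$ of a given box.
Hence each box is within $200r$ of at most $m$ other boxes, where $m$ is
{\it independent of $N$ and $k$}. Also, for large $k$, each box is within
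$200r$ of at most one of the trunks visiting copies of $K_j$.

Take $N\ge2m+4$. One can then assign to these cells, one at a time, two
different copies $\beta_\pm(c)$ of $j$, in such a way that the boxes
assigned to any sheet are more than $200r$ away from each other and from
all trunks visiting that sheet.

Call {\it reserved} the copies of $B_c$ in the sheets $\beta_\pm(c)$, and
the copy of $\chi_c(D)$ in the tent of its face. By (\ref{eq:guard}), the
reserved sets miss the slits and are pairwise disjoint, except that the
sets $\chi_c(D)$ may meet in their bases. For large $k$ they miss the lifts
of the trunks, because the sets $\chi_c(D)$ shrink towards the faces.

{\it Step 5: reaching the ribbons.} Fix a cell $c$ in a face $\chi(S)$ and a
sign, and put $\beta=\beta_\pm(c)$. Use $\chi$ to identify the face with
$S$, and measure $r$ in these coordinates. Let $a$ be the centre of the top
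edge of $\chi_c(\rho_\pm)$, and let $q$ be the initial point of the trunk
belonging to this face and to $\beta$. Consider the convex set
$V=\inte T\cap\{t>5/k\}$. For $u\in(0,1]$, the point $a+u(q-a)$ is at
distance at least $u/4$ from $\partial V$ and at most $20u$ from $a$.

Enclose each of the other boxes assigned to $\beta$ in the concentric cube
of radius $r$. These cubes are disjoint and miss $q$. If one of them meets
$[a,q]$ at parameter $u$, then $20u\ge199r$, so $u/4>2r$ and the cube lies
in $V$. By going round these cubes one joins $a$ to $q$ through $V$.
Continue along the trunk. This gives a twin path which meets $B_c$ only at
$a$, and whose lifts meet the reserved sets only at their initial points.

By general position, make all these paths arcs, with the lifts of different
paths disjoint. This is possible also at the end points, as the rims have
dimension $n-2\ge1$. Arrange that each arc ends in the interior of a facet
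of its slit, arriving perpendicularly to that facet within the hyperplane
of the slit.

{\it Step 6: moving the rims.} For each of the above arcs let
$$
  W=\chi_c(\{y\in C_5:\ \dist{y}{\rho_\pm}\le1/2\})\subseteq\chi_c(\Pi).
$$
A thin regular neighbourhood of the arc provides a PL embedding $e$ of
$P=[-1,1]^{n-1}\times[0,3]$ with the following properties. The bottom third
of $P$ is mapped affinely onto $W$, and $e(P)\cap B_c=W$. The middle third is
a tube along the arc. The top third is a small neighbourhood of the end
point, in which the slit corresponds to
$P_0=P\cap\{x_1=0,\ t\ge5/2\}$.

The two lifts of the arc extend to a set $\widetilde P$ in the source,
which consists of two copies of $e(P)$ cross-glued along $e(P_0)$. These sets
can be taken pairwise disjoint, each meeting the reserved sets only in its
two copies of $W$.

Prolong the ribbon $e^{-1}(\chi_c(\rho_\pm))$ vertically up to $P_0$, and let
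$P_1$ be the union of $P_0$ with this strip. There is a PL homeomorphism
$\psi$ of $P$, fixed on $\partial P$, with $\psi(P_0)=P_1$. On
$\widetilde P$, compose the current mapping with $e\circ\psi\circ e^{-1}$.
This changes neither the values on $\partial\widetilde P$ nor the sign of
the Jacobian. Let $f$ be the mapping obtained by doing so for all arcs.

With respect to $f$, the set $\widetilde P$ consists of two copies of $e(P)$
cross-glued along $e(P_1)$. Its part over $W$ thus consists of two copies of
$W$ cross-glued along $\chi_c(\rho_\pm)$. Their sides and bottoms are still
attached to the rest of the reserved column and of the reserved box. Taking
both signs, one finds an embedded copy of $\widetilde D$ on which $f$ is
the projection followed by $\chi_c$. This is the patch $(\phi_c,\chi_c)$.
Its tent has not been touched, and (i)--(iii) follow from the construction.
\hfill$\square$
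\end{proof}

\subsection{Iteration without loss in the constants}

The next lemma says that the model reproduces itself. Its last assertion is
what prevents the constants from growing.

\begin{lemma}\label{lem:self}
There exist a Lipschitz mapping $\omega':D\longrightarrow C_5$, equal to
$\omega$ near $\partial D$, and patches $(\phi_c,\chi_c)$ of $\omega'$, with
sizes $s_c\le1/2$ and disjoint interiors, contained in $D\setminus\Gamma$,
such that:

\noindent (i) off $\Gamma$, the patches are locally finite and $\omega'$ is
locally PL, with finitely many derivatives, all invertible; the bases cover
$S$ and every point off $\Gamma$ at which the Jacobian changes sign;

\noindent (ii) for some $C$ and every $x\in\Gamma$, each $y$ close to
$\omega'(x)$ has a preimage within $C|y-\omega'(x)|$ of $x$ which is interior
to no patch;

\noindent (iii) $\chi_c(C_5)\subseteq C_4$;

\noindent (iv) the mappings
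$(s_{c_1}\cdots s_{c_m})^{-1}\phi_{c_1}\circ\dots\circ\phi_{c_m}$ are
bi-Lipschitz on $D$, uniformly in $m$ and $c_1,\dots,c_m$.
\end{lemma}

\begin{proof}
Apply Proposition \ref{pro:surgery} in Situation II. The cubes $E_\alpha$
lie in $H_+\cup H_-$ and do not depend on $k$. Fix $\lambda$ with
$\ell_{K_\alpha}/\lambda\le\ell_{E_\alpha}/10$ for all $\alpha$, and then take
$k$ large. The mapping $\omega'$ is obtained from $f$ by two PL changes of
variable of finite type, which carry the patches along.

First, squeeze the column of each patch towards its bottom, by a
homeomorphism supported near the column and fixed on the tent. (Extend
$\phi_c$ to a PL homeomorphism of $\R^n$ and transfer such a squeezing of
$\Pi$.) Afterwards the patches based on $\partial Z_\alpha$ lie entirely in
$\inte E_\alpha$, and those based on $S$ have their columns in $\inte T$.

Second, apply the disc theorem in each $\inte E_\alpha$. The union of
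$Z_\alpha$ with the adjacent tents is a PL ball. Move it so that $Z_\alpha$
becomes a cube of side $\ell_{K_\alpha}/\lambda$, with the tents erected
outwards, and each $\phi_c|_T$ becomes a similarity of ratio $s_c/\lambda$.
At the same time move the balls $\phi_c(H_\pm)$, so that $\phi_c|_{H_\pm}$
become similarities of ratio $s_c$. There is room for this when $k$ is
large, because $O(k^{n-1})$ sets of diameter $O(1/k)$ can be placed
disjointly in a fixed cube. For the patches based on $S$, use the disc
theorem in $\inte T$ deprived of their tents, so that $\phi_c|_{H_\pm}$
become similarities of ratio $\lambda s_c$. There is room for the same
reason.

Assertions (i) and (iii) follow from Proposition \ref{pro:surgery}. By
finite type, $\omega'-\omega$ has bounded derivative off $\Gamma$ and is
bounded by a multiple of $\dist{\cdot}{\Gamma}$. So $\omega'$ is Lipschitz.

For (ii), let $x\in\Gamma\cap H_\pm$. Near $\Gamma$, all changes and all
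patches lie in $\inte H_\pm$. So if $y\notin\inte J_\pm$, its preimage under
the homothety $\omega$ will do. Otherwise $y$ lies in a Whitney cube $Q$ with
$\ell_Q\le|y-\omega(x)|$, and has a preimage in a ball $Z_\alpha$ near $x_Q$.
Such a ball meets the interior of no patch, by the sign of the Jacobian.

For (iv), give the set $T$ weight $\lambda$ and the sets $H_\pm$ weight $1$.
Each $\phi_c(D)$ is contained in one of these three sets. On each of the
three, $\phi_c$ is a similarity, whose ratio is $s_c$ times the weight of
the set of arrival, divided by the weight of the set of departure. The
weights telescope. Hence, on $\phi_{c_m}(D)$, the composition
$\phi_{c_1}\circ\dots\circ\phi_{c_{m-1}}$ is a similarity with ratio within a
factor $\lambda$ of $s_{c_1}\cdots s_{c_{m-1}}$. Finally, the mappings
$s_c^{-1}\phi_c$ are uniformly bi-Lipschitz by finite type.
\hfill$\square$
\end{proof}

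\noindent{\it Proof of Theorem \ref{thm:sheets}.}
Let $f_1$ be given by Proposition \ref{pro:surgery} in Situation I, with
$N\ge M$ and with the cubes $E_\alpha$ inside the respective $Q$. By finite
type it is Lipschitz on $\R^n$. Its patches form generation $1$. Given $f_m$
and its patches $(\phi,\chi)$ of generation $m$, define $f_{m+1}$ by
$$
   f_{m+1}\circ\phi=\chi\circ\omega'
$$
on each of them, and by $f_{m+1}=f_m$ elsewhere. Generation $m+1$ consists
of the pairs $(\phi\circ\phi_c,\chi\circ\chi_c)$. Below, $C$ denotes
constants depending only on $n$ and $M$.

By Lemma \ref{lem:self}(iv), for every patch of size $s$ the mapping
$s^{-1}\phi$ is $C$-bi-Lipschitz. By Lemma \ref{lem:elem}(iii), all $f_m$
are $C$-Lipschitz. Since sizes decrease geometrically, $f_m$ converges
locally uniformly to a $C$-Lipschitz mapping $G$. It agrees with $f_m$
outside the interiors of the patches of generation $m$. In particular,
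$G=f_1$ outside $E$ and on the balls $Z_\alpha$. As
$K_\alpha\supseteq10Q$, the balls $Z_\alpha$ contain the balls required by
the statement. Moreover, for every patch,
\begin{equation}\label{eq:image}
   G(\phi(D))=\chi(C_5).
\end{equation}
The inclusion $\subseteq$ follows by induction from
$\omega'(D)\subseteq C_5$ and Lemma \ref{lem:self}(iii). For the opposite
one, note that $G\circ\phi=\chi\circ\omega$ on $\partial D$, and that $\omega$
has positive degree at a dense set of points of $C_5$.

It remains to check the hypothesis of Lemma \ref{lem:elem}(i) at each point
$x$, with a uniform constant. There are three cases.

(a) {\it The point $x$ lies in patches of all generations.} If $x$ lies in a
child of a patch $(\phi,\chi)$ of size $s$, then $G(x)\in\chi(C_4)$. By
(\ref{eq:image}),
$G(\ball{x}{Cs})\supseteq\chi(C_5)\supseteq\ball{G(x)}{s}$. Here $s$ can be
arbitrarily small.

(b) {\it Either $x\in\phi(\Gamma)$ for some patch, or $x\notin E$.} In the
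first event, apply Lemma \ref{lem:self}(ii), observing that the values at
the points involved are never changed again. In the second, $G(x)=x$. Any
$y\notin E$ is its own preimage, while any $y\in Q\in\Whit(E)$ has a
preimage in $Q$, and $\ell_Q\le|y-x|$.

(c) {\it Neither (a) nor (b) occurs.} By Lemma \ref{lem:self}(i) and
induction on $m$, the patches of generation $m$ are locally finite at $x$,
and $f_m$ is PL near $x$, with derivatives and their inverses bounded by
$C$. Also, its Jacobian has constant sign near $x$, unless $x$ lies in a base
of generation $m$. Choose $m$ such that $x$ lies in no patch of generation
$m$. Then $G=f_m$ near $x$. Hence $|G(u)-G(x)|\ge|u-x|/C$ for $u$ near $x$,
and the local degree of $G$ at $x$ is not zero. It follows that
$G(\ball{x}{Cr})\supseteq\ball{G(x)}{r}$ for small $r$.
\hfill$\square$


\section{Prescribing the number of solutions}
\label{sec:5}

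Theorem \ref{thm:sheets} cannot be iterated as it stands. The mapping $G$
stretches its sheets, so the Lipschitz constants would multiply. The
stretching will be compensated by first enlarging $E$, which is possible
when $E$ has small measure.

\subsection{A Jacobian inequality via convex envelopes}

The next lemma belongs to the circle of ideas of \cite{FisKne19,Gasp26},
and no priority is claimed for it. A proof is included because the
proportionality between $K$ and $1/\Leb(E)$ is essential for reaching every
exponent $p>1$.

\begin{lemma}\label{lem:expand}
There is $c_0=c_0(n)>0$ with the following property. If $K\ge2$ and
$E\subseteq\frac12\Uball$ is open, with $K\Leb(E)\le c_0$, then there is
$\Phi\in C^{1,1}(\R^n)$, equal to $\|x\|^2/2$ outside $\frac34\Uball$, with
$$
  \tfrac12I\le D^2\Phi\le(K+2)I\ \hbox{ a.e.},\qquad
  \det D^2\Phi\ge K\ \hbox{ a.e. on }E.
$$
\end{lemma}

\begin{proof}
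The set of symmetric matrices $X\ge0$ with $\det(I+X)\ge K$ is closed and
convex. So membership of the Hessian in this set is preserved under locally
uniform limits with bounded Hessians. The function built below has
$D^2\Phi-I$ in this set a.e. on $E$. By exhaustion, it therefore suffices to
treat the case $\Leb(\partial E)=0$.

Let $b(x)=\frac12\sum_i(|x_i|-1)_+^2$ and
$\varphi_0=\frac12b+(K-1)(\frac12\|x\|^2-b)-C$, with $C$ so large that
$\varphi_0\le b$. Consider the class of $C^{1,1}$ functions such that
$$
 \varphi_0\le\varphi\le b,\qquad 0\le D^2\varphi\le KI,\qquad
 \det(I+D^2\varphi)\ge K\ \hbox{ a.e. on }E.
$$
It contains $\varphi_0$ and is compact. Let $\varphi$ maximize
$\int\varphi\,e^{-\|x\|}dx$ in it. It is claimed that
\begin{equation}\label{eq:MA}
  \det D^2\varphi\le K\,{\bf 1}_{\overline E}\quad\hbox{a.e. on }
  \{\varphi<b\}.
\end{equation}

Suppose that this fails at a point $x$ of twice differentiability. Then
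$D^2\varphi(x)>0$, and either $x\notin\overline E$ or
$\det D^2\varphi(x)>K$. Let $q$ be the second order Taylor polynomial at
$x$, minus $\epsilon\|\cdot-x\|^2$, plus $\delta$. For small $\epsilon>0$, $q$
is convex and, in the second case, $\det(I+D^2q)\ge K$. Let
$\psi=\max\{\varphi,q\}$ on a small ball about $x$, disjoint from $E$ in the
first case, and $\psi=\varphi$ elsewhere. If $\delta>0$ is small, $\psi$ is
convex, $\psi\le b$ and $\psi(x)>\varphi(x)$. Put
$$
   v=\tfrac K2\|\cdot\|^2-\psi,\qquad
   \widetilde\psi=\tfrac K2\|\cdot\|^2-v^{**},
$$
where $v^{**}$ is the convex envelope. As $\frac K2\|\cdot\|^2-b$ is a convex
minorant of $v$, one has $\psi\le\widetilde\psi\le b$. Next,
$$
  v^{**}(u+h)+v^{**}(u-h)\le v(u+h)+v(u-h)\le2v(u)+K\|h\|^2.
$$
The left side is convex in $u$, so $v$ can be replaced by $v^{**}$ on the
right. Thus $0\le D^2\widetilde\psi\le KI$.

Where $v^{**}<v$, the Hessian of $v^{**}$ is singular whenever it exists, for
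otherwise $v^{**}$ could be raised. There $D^2\widetilde\psi$ has the
eigenvalue $K$. At almost every other point it equals $D^2\varphi$ or, in the
small ball, $D^2q$. Hence $\widetilde\psi$ belongs to the class. This
contradicts maximality and proves (\ref{eq:MA}).

Let $m=-\min_\Uball\varphi\ge0$, and let $\xi$ satisfy
$2\|\xi\|_1+\|\xi\|^2/2<m$. The coercive function
$\varphi-\langle\xi,\cdot\rangle$ has minimum at most $-m+\|\xi\|_1$. This is
smaller than $\min(b-\langle\xi,\cdot\rangle)=-\|\xi\|_1-\|\xi\|^2/2$. So
$\xi\in\nabla\varphi(\{\varphi<b\})$. By (\ref{eq:MA}) and the area formula,
this set has measure at most $K\Leb(E)\le c_0$. Therefore $m$ is as small as
desired if $c_0$ is small, independently of $K$.

On $\frac34\Uball$ one has $|\varphi|\le m$ and, by convexity,
$|\nabla\varphi|\le4m$. Take a smooth cut-off function $0\le\eta\le1$, equal
to $1$ on $\frac12\Uball$ and supported in $\frac34\Uball$. Then
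$\Phi=\frac12\|x\|^2+\eta\varphi$ has the required properties when $m$ is
small.
\hfill$\square$
\end{proof}

\subsection{Multiplying solutions}

\begin{proposition}\label{pro:mult}
There is $c_1=c_1(n)\in(0,4^{-n})$, and for each $M$ there is $L=L(n,M)$,
such that the following holds. Let $P$ be a cube and let
$E\subseteq\frac12P$ be open, with $M\Leb(E)\le c_1\Leb(P)$. Then there
exists $F\in\Reg(L)$, equal to the identity outside $\frac34P$, and for each
$Q\in\Whit(E)$ there are $M$ cubes in $\frac34P$ which $F$ maps isometrically
onto $4Q$. All these cubes are pairwise disjoint.
\end{proposition}

\begin{proof}
Assume $P=\Uball$. Let $G$ be given by Theorem \ref{thm:sheets}. Let
$h=\nabla\Phi$ be given by Lemma \ref{lem:expand} with $K=C_1M$, where
$C_1=C_1(n)$ is chosen below and $c_1\le c_0/C_1$. The mapping $h$ is a
bi-Lipschitz homeomorphism, and $\|h(x)-h(x')\|\ge\|x-x'\|/2$.

Consider the maximal dyadic cubes $R$ on which $d\ge\ell_R$. Each
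$Q\in\Whit(E)$ lies in one of them, and
$\ell_R/(2A+2)\le\ell_Q\le4\ell_R/A$. So $R$ contains at most $(2A+2)^nM$ of
the balls of Theorem \ref{thm:sheets}. Call them $Z_1,Z_2,\dots$ Since
$\Leb(h(\frac12R))\ge K2^{-n}\ell_R^n$, for a suitable $C_1$ there are as many
points $a_j\in\frac12R$, with $\|h(a_i)-h(a_j)\|\ge\ell_R$ for $i\ne j$. The
Euclidean balls of radius $\ell_R/10$ about the $h(a_j)$ are disjoint and
contained in $h(\inte R)$. Three adjustments are now made for each $R$.

First, near $a_j$ replace $h$ by
$(1-\eta)h+\eta\,(h(a_j)+x-a_j)$. Here $0\le\eta\le1$ is a logarithmic
cut-off function, such that
$$
  \|\nabla\eta(x)\|\,\|x-a_j\|\le\frac{1}{4(K+3)},
$$
which vanishes for $\|x-a_j\|\ge\ell_R/(10K)$ and equals $1$ for
$\|x-a_j\|\le\delta\ell_R$, where $\delta=\delta(K)>0$. The derivative of the
resulting mapping $h_1$ is bounded, with symmetric part at least $I/4$. So
$h_1$ is a bi-Lipschitz homeomorphism, and $h_1(R)=h(R)$.

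Second, let $h_2$ be a radial bi-Lipschitz homeomorphism of the Euclidean
ball of radius $\ell_R/10$ about $h(a_j)$, fixed on its boundary, which maps
the concentric ball of radius $\delta\ell_R$ homothetically onto that of
radius $\ell_R/20$.

Third, by the disc theorem take a PL homeomorphism $h_0$ of $R$, fixed on
$\partial R$, such that $h_0(Z_j)$ is a cube on which $G\circ h_0^{-1}$ is a
similarity of ratio $1/(20\delta)$. Such a cube has radius at most
$160\delta\ell_R/A$. As $A=400n$, it can be placed in
$\{\|x-a_j\|\le\delta\ell_R\}$, with its centre in a fixed fine grid of $R$.
Up to rescaling, only finitely many $h_0$ are then needed.

Extend $h_0$ and $h_2$ by the identity. By Lemma \ref{lem:elem}(iii),
$h_2\circ h_1\circ h_0$ is bi-Lipschitz, with a constant depending only on
$n$ and $M$. The mapping $F=G\circ(h_2\circ h_1\circ h_0)^{-1}$ is as
required.
\hfill$\square$
\end{proof}

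\begin{proposition}\label{pro:main}
For every $p>1$ there are $\epsilon>0$ and $L$, depending only on $n$ and
$p$, with the following property. Let $P_0$ be a cube and let
$w:\R^n\longrightarrow[0,+\infty]$ be lower semicontinuous, with
$\int_{P_0}w^p\le\epsilon\Leb(P_0)$. Then there exists $f\in\Reg(L)$, equal
to the identity outside $\frac34P_0$, such that $\nu_f(y;P_0)\ge w(y)$ for
all $y\in\frac14P_0$. If moreover $w(y)=+\infty$, then $f^{-1}(y)\cap P_0$
contains a Cantor set.
\end{proposition}

\begin{proof}
Since $p>1$, one can fix $M\ge2$ so large that $\epsilon=(2A)^nM^{-p}$
satisfies $3^n\epsilon M\le c_1$. Say that a cube $P$ has {\it level} $k$ if
$$
   \int_Pw^p\le\epsilon M^{kp}\Leb(P).
$$
For such a cube, let $E$ be the set of the points of $\inte\frac12P$ that are
interior to some cube $R$ with $\int_{R\cap P}w^p>M^{kp}\Leb(R)$. This set
is open. By the Vitali covering lemma, $\Leb(E)\le3^n\epsilon\Leb(P)$, so
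Proposition \ref{pro:mult} provides a mapping $F_{P,k}$. By lower
semicontinuity, $E$ contains each $y\in\frac14P$ with $w(y)>M^k$.

Let $Q\in\Whit(E)$ contain a point $y\in\frac14P$. Then $4Q$ has level $k+1$.
Indeed, as $\Leb(E)<4^{-n}\Leb(P)$, a point $y^*\notin E$ nearest to $y$ lies
in $\inte\frac12P$. The cube $R=\ball{y}{(2A+3)\ell_Q}$ contains $4Q$ and
has $y^*$ in its interior. Therefore
$$
  \int_{4Q}w^p\le M^{kp}\Leb(R)\le(2A)^nM^{kp}\Leb(4Q)
  =\epsilon M^{(k+1)p}\Leb(4Q).
$$

A tree of cubes in the source is now built, starting from the identity
mapping and from the root $P_0$. A node $H$ of depth $k$ is a cube that the
current mapping sends isometrically onto a cube $P$ of level $k$, its
{\it target}. To {\it process} $H$ means to compose the current mapping, on
$H$ only, with $F_{P,k}$. For each $Q\in\Whit(E)$ meeting $\frac14P$, this
creates $M$ cubes in $\frac34H$ which are mapped isometrically onto $4Q$.
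These are the children of $H$. They are disjoint, and their sides are less
than $\ell_H/2$.

Process the countably many nodes one at a time, parents before children. Each
step replaces an isometry, within $\frac34H$ only, by its composition with
a member of $\Reg(L)$. Hence, by Lemma \ref{lem:elem}, every mapping obtained
lies in $\Reg(L)$, {\it with the same $L$}. A subsequence converges to some
$f\in\Reg(L)$. On the boundary of each node $H$, the mapping $f$ agrees with
the isometry onto its target $P$. By a degree argument, $f(H)\supseteq P$.

Let $y\in\frac14P_0$. If a node of depth $k$ has $y\in\frac14P$ and
$w(y)>M^k$, then $y$ lies in some $Q\in\Whit(E)$. So $M$ of its children
have $y$ in the central quarter $Q$ of their target $4Q$. By induction,
$w(y)>M^{k}$ implies $\nu_f(y;P_0)\ge M^{k+1}$. Together with
$\nu_f(y;P_0)\ge1$, this gives $\nu_f(y;P_0)\ge w(y)$. If $w(y)=+\infty$, one
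obtains an infinite $M$-ary tree of nested cubes, each containing a solution.
Its branches converge to the points of a Cantor set on which $f=y$.
\hfill$\square$
\end{proof}

\noindent{\it Proof of Theorem \ref{thm:count}.}
The implication (i)$\Rightarrow$(ii) is Theorem \ref{thm:gehring}.
Conversely, by the Vitali--Carath\'eodory theorem, $w$ is everywhere
dominated by a lower semicontinuous function in $L^p$. Apply Proposition
\ref{pro:main} to this function, with $P_0$ so large that the integral
condition holds and $\frac14P_0$ contains the support of $w$.
\hfill$\square$

\medskip
\noindent{\it Proof of Theorem \ref{thm:null}.}
The necessity was proved in Section \ref{sec:3}. Let $\Leb(Y)=0$ and take an
open set $E\ne\R^n$ containing $Y$. Let $G$ be given by Theorem
\ref{thm:sheets} with $M=1$, and let $Z_Q$ be the ball mapped onto $4Q$.
There are lower semicontinuous functions of arbitrarily small $L^2$ norm that
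equal $+\infty$ on $Y$. So Proposition \ref{pro:main}, with $p=2$ and
$P_0=4Q$, gives a mapping $f_Q$ for which every $y\in Y\cap Q$ has a Cantor
set of preimages in $4Q$. Replace $G$ by $f_Q\circ G$ on $Z_Q$, for one $Q$
after another. By Lemma \ref{lem:elem}, the resulting mappings and their
limit $f$ belong to $\Reg(L)$, with $L=L(n)$. This $f$ is as required.
\hfill$\square$

\begin{example}
Let $Y$ be a dense $G_\delta$ set of measure zero. The mapping given by
Theorem \ref{thm:null} is Lipschitz and metrically regular everywhere. Yet,
for a residual set of right-hand sides, the equation $f(x)=y$ has uncountably
many solutions at which the steepest displacement rate vanishes. Thus the
Sard theorem for $\Reg$ has no counterpart in terms of Baire category or,
$Y$ being an arbitrary null set, of Hausdorff dimension.
\end{example}


\section{An application}
\label{sec:6}

Consider the canonically perturbed generalized equation
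$$
   y\in g(x)+\Theta(x),
$$
with a Lipschitz base $g:\R^n\longrightarrow\R^n$ and a maximal monotone
field $\Theta:\R^n\rightrightarrows\R^n$. This format covers variational
inequalities over closed convex sets. Let $\Sigma(y)$ be its solution set.
The problem will be called {\it Lipschitz stable} if $\Sigma$ has nonempty
values and is Lipschitz for the Pompeiu--Hausdorff distance. Recall that the
isolated calmness of $\Sigma$ at $(y,x)$ is equivalent to the strong metric
subregularity of $g+\Theta$ at $(x,y)$ (see \cite{DonRoc09,Uder16}).

\begin{corollary}
(i) For a Lipschitz stable problem there is $p>1$ such that, for every ball
$B$, the number of points of $\Sigma(y)\cap B$ is locally $p$-integrable in
$y$. For almost every $y$, the mapping $\Sigma$ has the isolated calmness
property at $(y,x)$ for all $x\in\Sigma(y)$.

\noindent (ii) If $n\ge3$, for every null set $Y$ there is a Lipschitz stable
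problem for which isolated calmness fails at uncountably many solutions, for
each $y\in Y$. Moreover, no exponent $p>1$ serves in (i) for all problems.
\end{corollary}

\begin{proof}
(i) The resolvent $J=(I+\Theta)^{-1}$ is single-valued and Lipschitz on
$\R^n$. Put $f(z)=g(Jz)+z-Jz$. Then $J$ is a bijection of $f^{-1}(y)$ onto
$\Sigma(y)$, with inverse $x\mapsto x+y-g(x)$. Hence $f^{-1}$ is Lipschitz
for the Pompeiu--Hausdorff distance, so that $f\in\Reg$, and Theorem
\ref{thm:gehring} applies. In particular, $\Sigma(y)$ is discrete for almost
every $y$. As $\Sigma$ is calm, the second assertion follows.

(ii) Take $\Theta=0$ and apply Theorem \ref{thm:null}. Given $p>1$, apply
Theorem \ref{thm:count} to a function in $L^q\setminus L^p$, with $1<q<p$.
\hfill$\square$
\end{proof}


\section{Conclusions}

For Lipschitz square systems in dimension at least three, the size
restrictions that metric regularity places on the failure of local
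uniqueness have been identified. The exceptional right-hand sides form a null
set, the number of solutions is integrable to a power greater than one, and
neither statement can be improved. Consequently, criteria for strong metric
subregularity such as those in \cite{CiDoKr18,Uder16} cannot be replaced by
metric regularity, even for topologically generic data. The mappings built
here have no variational structure. Whether the same phenomena occur for
gradients of $C^{1,1}$ functions is not decided by the present method. That
question is related to the passage from metric regularity to tilt stability,
recently established for definable functions in \cite{OuyMil26}.


\end{document}
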